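# Approximation Absorbs Uncertainty: Polylogarithmic (1−1/e)-Regret for Multi-Hop Coverage and Influence Maximization Bandits with Independent Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the probabilistic maximum coverage (PMC) bandit, a learner repeatedly selects sources that cover targets through links of unknown reliability. Standard algorithms lose a factor $1-1/e$ to computation and then add a first-order estimation error, which leads to regret bounds of order $\sqrt T$. We show that the first loss can absorb the second. For weighted coverage under a matroid constraint, one efficiently computable lottery achieves ratio $1-1/e$, up to an arbitrarily small additive error, for all weights within a factor $e/(e-1)$ of the given ones. This tolerance is optimal. We use it to learn on arbitrary directed networks with independent edges, edge-level or cascading feedback, and adversarially changing matroid constraints. Our algorithm runs in time polynomial in the network size and $T$. Its expected $(1-1/e)$-regret is $\tilde O(m|V|)$ for $m$ edges and $|V|$ targets. The bound is polylogarithmic in $T$ and involves no gap, batch size, or minimum triggering probability. It covers online influence maximization under independent cascades on every graph. We prove that it is tight in the worst case up to logarithmic factors, and that it fails for dependent edges.**

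***Index Terms*—Probabilistic maximum coverage, influence maximization, combinatorial bandit, approximate regret, robust optimization**

## I. Introduction

The probabilistic maximum coverage (PMC) problem asks for a set of sources that reaches as many targets as possible over unreliable links. Dai et al. [1] use it to model content delivery, mobile crowdsensing, and channel allocation. In their online version, the link probabilities are unknown, the eligible actions change over time, and an arm may be observed only when other arms trigger it.

In a content delivery network, for example, a user's demand is observed only after a delivery succeeds. This is a cascade of depth two. Relays and caches make the cascade deeper and let sources share links. On a general directed graph, the problem includes influence maximization under the independent cascade model [2].

### A. Computational and Statistical Losses

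It is NP-hard to approximate maximum coverage beyond $1-1/e$ [3], so regret is measured against that fraction of the optimum. The usual method passes upper confidence bounds to an approximation oracle [1], [4], [5]. An arm with $N$ observations then contributes an error of order $N^{-1/2}$.

The resulting gap-free bounds are $\tilde O(\sqrt{m|V|T})$ for PMC [1] and $\tilde O(m|V|\sqrt T)$ for influence maximization [5]. The logarithmic bounds contain inverse gaps, which changing action sets can make arbitrarily small. The bound of [1] for independent ("self-reliant") arms also contains the inverse of a minimum triggering probability $p^*$, and its removal is posed there as an open problem.

We ask whether an efficient learner has to pay first-order estimation error on top of the factor $1-1/e$. With independent arms it does not, on any network.

### B. Our Contributions

**(1) Robust Approximation:** Suppose that coverage weights are known within a factor $\kappa$. Treating the two losses separately gives ratio $(1-1/e)/\kappa$. Under any matroid constraint we obtain $\min\{1-1/e,\,1/\kappa\}$, up to an arbitrarily small additive error. This is optimal in polynomial time unless NP = RP (Theorem 1).

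**(2) Algorithm Design:** We give an oracle for networks with independent edges whose probabilities lie in known intervals. Its loss beyond $1-1/e$ is controlled by the variance-normalized *squares* of the interval widths. An edge is charged only to the extent that the chosen action observes it (Theorem 2).

**(3) Regret Analysis:** Let $M\le m|V|$ count the pairs of an edge and a target downstream of it. With independent edges and changing matroids, we obtain expected approximate regret $O(|V|+M\log^3T\log(mT))$ (Theorem 3). The result covers all three feedback models of [1]. For a cardinality budget $K\ge2$, it also holds at the larger ratio $1-(1-1/K)^K$.

**(4) Lower Bounds:** For every budget there are networks on which regret $\Omega(M)$ is unavoidable. With dependent edges and availability that reacts to past actions, regret can be $\Omega(\sqrt{MT})$ up to horizons of order $MK^2$ (Theorem 4).

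## II. System Model

Let $G=(U,E)$ be a known directed graph with $m$ edges, sources $L\subseteq U$, and targets $V\subseteq U$. Each edge $e$ is a base arm with unknown mean $\mu_e$.

For $v\in V$, let $E_v$ be the set of edges whose head has a directed path to $v$. Paths may be empty. We delete edges that lie in no $E_v$, and put
$$M=\sum_{v\in V}|E_v|.$$

In round $t$, the environment reveals an action set $\mathcal S_t\subseteq2^L$, which may depend on the history. The learner selects $S_t\in\mathcal S_t$. A fresh outcome $\boldsymbol X_t\in\{0,1\}^E$ is drawn from a fixed distribution with mean $\boldsymbol\mu$, and edge $e$ is *open* if $X_{t,e}=1$. The reward is the number of targets that $S_t$ reaches along open paths. The learner then sees the outcomes of a random set $\tau_t\subseteq E$.

**Assumption 1 (Independent Arms).** For each $v$, the outcomes $(X_{t,e})_{e\in E_v}$ are mutually independent.

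The expected reward is then a function $r(S;\boldsymbol\mu)$ of the means. For $e\in E_v$, define
$$\pi_{e,v}(S)=\Pr[\text{after closing }e,\ S\text{ reaches the tail of }e\text{ but not }v].$$

**Assumption 2 (General Feedback).** Given the history and $S_t=S$, the event $\{e\in\tau_t\}$ is independent of $X_{t,e}$. Its probability is at least $\pi_{e,v}(S)$ whenever $e\in E_v$.

*Edge-level feedback* reveals every edge whose tail is reached, and it satisfies Assumption 2. The assumption also allows observation to stop once the relevant targets are covered.

**Dynamic Action Sets:** We treat two cases, each with its own ratio $\alpha$.

- **Matroid:** $\mathcal S_t$ consists of the independent sets of a matroid, given by an independence oracle, and $\alpha=1-1/e$.
- **Cardinality:** $\mathcal S_t$ consists of all sets of at most $K\ge2$ currently available sources, and $\alpha=1-(1-1/K)^K$.

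In both cases $1/2<\alpha\le3/4$. The approximate regret is
$$Reg(T)=\mathbb E\sum_{t=1}^T\Big(\alpha\max_{S\in\mathcal S_t}r(S;\boldsymbol\mu)-r(S_t;\boldsymbol\mu)\Big).\tag{1}$$
The expectation includes the learner's randomness. The horizon $T\ge2$ is known.

## III. Algorithm Design

### A. A Lottery for Uncertain Weights

Consider a weighted coverage instance. Element $i$ has weight $w_i\ge0$ and is covered by the sources in $A_i\subseteq L$. Write $W=\sum_iw_i$ and
$$f_w(S)=\sum_iw_i\,\mathbb I\{S\cap A_i\ne\emptyset\}.$$

Let $\mathcal P$ be the convex hull of the indicator vectors of an action set $\mathcal S$. Put $\beta=1/\alpha-1\in(0,1)$ and $x(A)=\sum_{u\in A}x_u$. We maximize over $\mathcal P$ the concave function
$$\Phi(x)=\frac1\beta\sum_iw_i\ln\big(1+\beta z_i(x)\big),\qquad z_i(x)=\min\{1,x(A_i)\}.\tag{2}$$
We write $\eta(x)=\max_{\mathcal P}\Phi-\Phi(x)$ for the optimization error.

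We then round $x$ to a random action $S$.

- In the matroid case, we use swap rounding [6]. It runs in polynomial time and satisfies $\Pr[S\cap A=\emptyset]\le\prod_{u\in A}(1-x_u)$ for all $A\subseteq L$.
- In the cardinality case, we make $K$ independent draws. Each returns source $u$ with probability $x_u/K$, and otherwise returns nothing.

### B. The Interval Oracle

Suppose that $\mu_e\in[\underline\mu_e,\bar\mu_e]\subseteq[0,1]$. Define the width, a variance proxy, and the normalized squared width by
$$\theta_e=\bar\mu_e-\underline\mu_e,\qquad\sigma_e=\bar\mu_e(1-\underline\mu_e),\qquad d_e=\theta_e^2/\sigma_e,$$
with $d_e=0$ if $\theta_e=0$. Since $\sigma_e\ge\theta_e$, we have $d_e\le\theta_e\le1$.

For an accuracy $\delta\in(0,1)$, set
$$k=1+\lceil8\ln(12/\delta)\rceil,\qquad\epsilon=1/(8k).$$
Call $e$ *narrow* if $0<\theta_e\le\epsilon\sigma_e$, and *wide* otherwise. For a narrow edge, put $b_e=d_e/\epsilon^2\le1$.

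The oracle plans in an auxiliary network with three ordered edge states,
$$\text{closed}<\text{open}<\text{shortcut}.$$
A shortcut leads directly to every target downstream of the edge. Formally, for a state vector $\omega$, let $A_v(\omega)$ be the set of sources with an open path either to $v$ or to the tail of a shortcut in $E_v$.

> **Algorithm 1** ORACLE$(\underline{\boldsymbol\mu},\bar{\boldsymbol\mu},\mathcal S,\delta)$
>
> 1. Define a product distribution $Q$ on state vectors.
>    - A wide edge is open with probability $\bar\mu_e$, and otherwise closed.
>    - A narrow edge is a shortcut with probability $b_e$. Conditional on not being one, it is open with probability $\underline\mu_e$, and otherwise closed.
> 2. Consider the coverage instance with elements $(v,\omega)$, weights $Q(\omega)$, and sets $A_v(\omega)$. Its total weight is $|V|$.
> 3. By stochastic supergradient ascent on (2), find $x\in\mathcal P$ with $\mathbb E\,\eta(x)\le\delta^2|V|/9$.
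> 4. Round $x$ and return the resulting action.

An edge therefore switches from its upper bound to its *lower* bound once its interval is small relative to its variance. After the switch, only the shortcut encourages its exploration.

### C. Variance-Switched Confidence Bound Algorithm (VSCB)

> **Algorithm 2** VSCB
>
> Set $\ell=\ln(3mT^2)$. For $t=1,\dots,T$:
>
> 1. For each edge, let $N_e$ be its number of observations and $\hat\mu_e$ their mean.
> 2. If $N_e=0$, use the interval $[0,1]$. Otherwise use $[\hat\mu_e-\rho_e,\hat\mu_e+\rho_e]\cap[0,1]$, where
> $$\rho_e=\sqrt{2\hat\mu_e(1-\hat\mu_e)\ell/N_e}+3\ell/N_e.$$
> 3. Play $S_t=\text{ORACLE}(\underline{\boldsymbol\mu},\bar{\boldsymbol\mu},\mathcal S_t,1/T)$, and update the edges in $\tau_t$.

## IV. Performance Analysis

This section states the results and outlines the arguments. Full proofs are in the Appendix.

### A. Analysis Preliminaries

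Let $g(z)=z/(1+\beta z)$. This function is increasing on $[0,1]$, and $g(1)=\alpha$.

**Lemma 1 (Rounding).** *For every $A\subseteq L$, the rounding of $x$ satisfies*
$$\Pr[S\cap A\ne\emptyset]\ge g(\min\{1,x(A)\}).$$

**Lemma 2 (Reweighting).** *Let $x\in\mathcal P$, $S^*\in\mathcal S$, and $z_i^*=\mathbb I\{S^*\cap A_i\ne\emptyset\}$. For all $\gamma\in(0,\alpha]$, multipliers $\lambda_i\in[1,1/\gamma]$, and $h\in(0,1/2]$,*
$$\sum_iw_i\lambda_i\big(\gamma z_i^*-g(z_i(x))\big)\le\frac{\eta(x)}h+hW.$$

The multipliers may depend on both $x$ and $S^*$. This will allow us to use likelihood ratios as multipliers.

### B. Performance Guarantee of the Oracle

*1) Main Results:*

**Theorem 1.** *Given a weighted coverage instance, an action set from Section II, and $\delta\in(0,1)$, one can sample an action $S$ in time polynomial in the input size and $1/\delta$ with the following property. For every $\kappa\ge1$ and every $w'$ with $w_i\le w_i'\le\kappa w_i$,*
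$$\mathbb Ef_{w'}(S)\ge\min\{\alpha,1/\kappa\}\max_{S^*\in\mathcal S}f_{w'}(S^*)-\delta W.$$
*In the matroid case, no algorithm can guarantee a ratio above $1/\kappa$. No polynomial-time algorithm can guarantee a constant ratio above $1-1/e$ unless NP = RP.*

**Theorem 2.** *Algorithm 1 runs in time polynomial in the network size and $1/\delta$. Under Assumption 1, for every $\boldsymbol\mu$ in the given intervals, its output satisfies*
$$\alpha\max_{S^*\in\mathcal S}r(S^*;\boldsymbol\mu)-\mathbb Er(S;\boldsymbol\mu)\le\delta|V|+\epsilon^{-2}\sum_{v\in V}\sum_{e\in E_v}d_e\,\mathbb E\pi_{e,v}(S),\tag{3}$$
*where $\epsilon^{-2}=O(\log^2(2/\delta))$.*

*2) Proof Analysis:* We cannot apply Theorem 1 directly, because the likelihood ratio of two networks can be exponentially large. We instead explore the network from an optimal action $S^*$.

Unexplored edges affect only the learner's reward, so underestimating them is harmless. Explored edges require a change of measure. Each contributes variance $O(d_e)$ to the likelihood ratio, but also ends the exploration, through a shortcut, with probability $d_e/\epsilon^2$. The exploration therefore almost always ends with a likelihood ratio that Lemma 2 can absorb, whatever the depth of the network.

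*3) Discussions:* The right side of (3) does not involve the edges reached by $S^*$. It charges only for edges that the learner has a corresponding chance to observe.

With $N$ samples per edge, the intervals of Algorithm 2 have $d_e=\tilde O(1/N)$. Taking $\delta=1/N$ gives an offline additive loss of $\tilde O((M+|V|)/N)$ whenever the intervals are valid.

### C. Performance Guarantee of VSCB

*1) Main Results:*

**Theorem 3.** *Under Assumptions 1 and 2, in either case of Section II, VSCB runs in time polynomial in the network size and $T$, and*
$$Reg(T)=O\big(|V|+M\log^3T\,\log(mT)\big).$$
*The implied constant is absolute.*

**Theorem 4.** *Consider (1) with $\alpha=1-1/e$, where the learner selects at most $K$ available sources out of $n$ and receives edge-level feedback. The following hold for every algorithm, regardless of running time.*

*(a) Let $n\ge40K$, $T\ge n$, and $|V|\ge1$. There is an instance with independent edges, $m=n+|V|$, and $M=(n+1)|V|$, on which $Reg(T)=\Omega(M)$.*

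*(b) There is an absolute constant $c>0$ with the following property. If $n\ge K^9$ and $n\le T\le cnK^2$, there is a one-hop instance with dependent edges and $M=n$ on which $Reg(T)=\Omega(\sqrt{MT})$. In this instance, a source leaves after a fixed number of selections.*

*2) Proof Analysis:* By Assumption 2, the charge for an edge in (3) can be assigned to the rounds in which it is observed. Its $j$th observation costs $\tilde O(1/j)$ per downstream target, and summing gives Theorem 3. For Theorem 4(b), we hide a perfect cover in the dependence among sources that the learner rarely selects together.

*3) Discussions:* When $|V|\le n$, Theorem 4(a) gives $\Omega(m|V|)$. Theorem 3 is thus tight up to logarithmic factors in the worst case, although we do not claim tightness for each graph. Theorem 4(b) reaches $\Omega(KM)$, so independence can be worth a factor of nearly $K$.

Greedy selection has ratio $1-(1-1/K)^K$ [7], which exceeds $1-1/e$ by $\Theta(1/K)$. For a fixed action set with optimum $\mathrm{OPT}$, this surplus converts a bound $B\sqrt T$ into a $(1-1/e)$-regret bound $O(KB^2/\mathrm{OPT})$. Theorem 3 does not rely on this surplus. It has no factor $K$, and it holds at the greedy ratio itself.

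## V. Applications

Table I lists the consequences of Theorem 3. The action set may change adversarially in every row.

**TABLE I: Expected $(1-1/e)$-regret of VSCB.**

| Application | Feedback | Regret |
|---|---|---|
| Influence maximization, multi-hop delivery | Edge-level | $\tilde O(m\lvert V\rvert)$ |
| Mobile crowdsensing | Semi-bandit | $\tilde O(m)$ |
| Online content delivery | Probabilistic | $\tilde O(m)$ |
| Channel allocation with $C$ channels | Cascading | $\tilde O(C\lvert V\rvert)$ |

### A. Influence Maximization and Multi-Hop Delivery

Taking $L=V=U$ gives online influence maximization under independent cascades. Taking $L$ to be the servers and $V$ the users gives delivery through arbitrary relays. In both cases $M\le m|V|$.

### B. Mobile Crowdsensing and Online Content Delivery

In a bipartite crowdsensing graph, each edge has one downstream target, so $M=m$. Targets without edges can be discarded.

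For content delivery, attach a new target $v'$ to each user $v$. The edge $(v,v')$ represents consumption and is observed when $v$ is reached. Again $M=m$. Assumption 1 permits dependence between different users' consumption, as does [1].

### C. Dynamic Channel Allocation

Create a source for each channel–user pair, with one edge to that user. Selecting at most $K$ pairs and using each channel at most once is a matroid constraint. Independent channels satisfy Assumption 1.

Each user checks its channels in a preset order until one succeeds. A selected channel is observed whenever that user's other channels fail, and its observation does not depend on its own outcome. Assumption 2 therefore holds.

## VI. Related Work

The closest work is [1], whose feedback models and dynamic action sets motivate ours. Combinatorial bandits with triggered arms were developed in [4], [5], and variance-aware bounds in [8]. Online influence maximization with edge-level feedback is studied in [5], [9]. Hu and Ghuge [10] treat monotone stochastic optimization more generally. The gap-free bounds in these works grow as $\sqrt T$.

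Faster approximate-regret rates are known under other conditions. Sadeghi et al. [11] assume strong DR-submodularity. The framework of [12] gives horizon-independent bounds at factors below the one its linearization guarantees. In robust optimization, the guarantees of [13], [14] multiply a robustness benchmark by about $1-1/e$. Theorem 1 avoids that product for uncertain coverage weights.

Several of our ingredients have earlier sources:

- The relaxation $\min\{1,x(A)\}$ and its rounding are classical [6], [15]. Karimi et al. [16] optimize it by stochastic gradients.
- Objective (2) is a shifted Nash welfare, as used for fair allocation in [17]. Auxiliary objectives for coverage also appear in [18].
- Shortcuts resemble the optimistic absorbing state of R-max [19], and the lower confidence bounds resemble pessimism in offline learning [20].
- Charging sensitivity to the coordinates read by an exploration is familiar from the analysis of decision trees [21].

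## VII. Conclusion

For coverage, the ratio $1-1/e$ tolerates constant-factor uncertainty in the weights. We used this fact to obtain gap-free polylogarithmic approximate regret on every network with independent edges, with no dependence on $K$ or $p^*$.

The result concerns expected approximate regret and does not improve exact regret. The running time is a large polynomial, and we report no experiments. A practical implementation, the optimal logarithmic factors, and the best bound for dense graphs remain open.

## Appendix

### A. Facts

**Fact 1 (Empirical Bernstein Inequality [22]).** Let $\hat\mu$ be the mean of $N$ independent Bernoulli$(\mu)$ samples. With probability at least $1-3e^{-\ell}$,
$$|\hat\mu-\mu|\le\sqrt{2\hat\mu(1-\hat\mu)\ell/N}+3\ell/N.$$

**Fact 2 (Stochastic Supergradient Ascent [23]).** Consider a concave function on a compact convex set of diameter $D$, with unbiased stochastic supergradients of norm at most $B$. After $J$ projected steps of suitable size, the averaged iterate has expected error $O(DB/\sqrt J)$.

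Euclidean projection onto a matroid polytope takes polynomial time, and $\mathcal P$ has diameter at most $\sqrt{|L|}$.

### B. Proof of Lemma 1

The rounding hits $A$ with probability at least $\varphi(x(A))$. Here $\varphi(z)=1-e^{-z}$ in the matroid case, and $\varphi(z)=1-(1-z/K)^K$ in the cardinality case. In both cases $\varphi$ is increasing and $\varphi(1)=\alpha$.

We claim that $\varphi(z)\ge z\sqrt{\varphi'(z)}$ on $(0,1]$. In the matroid case, this is the inequality $2\sinh(z/2)\ge z$. In the cardinality case, put $a=1-z/K$. The AM–GM inequality gives
$$\varphi(z)=\frac zK\sum_{j=0}^{K-1}a^j\ge za^{(K-1)/2}=z\sqrt{\varphi'(z)}.$$

The claim says that $1/\varphi(z)-1/z$ is nondecreasing. It is therefore at most $1/\alpha-1=\beta$ on $(0,1]$, which means $\varphi(z)\ge g(z)$. ∎

### C. Proof of Lemma 2

Write $z_i=z_i(x)$ and $\psi_i=(z_i^*-z_i)/(1+\beta z_i)$. We first show that
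$$\lambda_i(\gamma z_i^*-g(z_i))\le\psi_i.\tag{4}$$

If $z_i^*=0$, then $\psi_i=-g(z_i)$, and (4) follows from $\lambda_i\ge1$.

If $z_i^*=1$, then $\psi_i=1-g(z_i)/\alpha\ge0$. The left side of (4) is either nonpositive or at most $1-g(z_i)/\gamma\le\psi_i$.

Now let $x'=(1-h)x+h\mathbf 1_{S^*}\in\mathcal P$. By concavity, $z_i(x')\ge z_i+h(z_i^*-z_i)$. We have $|\psi_i|\le1$, and $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. Hence
$$\eta(x)\ge\Phi(x')-\Phi(x)\ge\frac1\beta\sum_iw_i\ln(1+h\beta\psi_i)\ge h\sum_iw_i\psi_i-h^2W.$$
Divide by $h$ and apply (4). ∎

### D. Proof of Theorem 1

Supergradients of $\Phi$ have norm at most $W\sqrt{|L|}$. By Fact 2, we find $x$ with $\mathbb E\eta(x)\le\delta^2W/4$ in polynomial time, and we round it.

Apply Lemma 2 with $h=\delta/2$, $\gamma=\min\{\alpha,1/\kappa\}$, and $\lambda_i=w_i'/w_i$, ignoring elements of weight zero. Taking expectations and using Lemma 1 gives the guarantee.

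For optimality, take $n$ sources covering distinct unit-weight elements, and allow one source to be selected. Some source is selected with probability at most $1/n$. Raising its weight to $\kappa$ makes the ratio at most $(1+(\kappa-1)/n)/\kappa$, which tends to $1/\kappa$. The computational limit follows from [3] with $w'=w$. ∎

### E. Proof of Theorem 2

One sample $\omega\sim Q$ gives the unbiased supergradient
$$\sum_v\frac{\mathbb I\{x(A_v(\omega))<1\}}{1+\beta x(A_v(\omega))}\,\mathbf 1_{A_v(\omega)}.$$
It is computed by graph searches and has norm at most $|V|\sqrt{|L|}$. By Fact 2, $O(|L|^2/\delta^4)$ steps suffice. This proves the running time.

For the guarantee, fix $\boldsymbol\mu$, an optimal action $S^*$, and the computed point $x$.

Every edge of a path witnessing $u\in A_v(\omega)$ lies in $E_v$. If an open edge on this path becomes a shortcut, the path can be truncated there. So $A_v(\omega)$ depends only on the states in $E_v$ and is nondecreasing in them.

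**Step 1: A comparison network.** Let $P$ be the product distribution obtained from $Q$ by replacing $\underline\mu_e$ with $\mu_e$ on every narrow edge. Each edge is stochastically at least as large under $P$ as under $Q$. Define
$$r_P(S)=\sum_vP\big(S\cap A_v(\omega)\ne\emptyset\big),$$
$$\Gamma_v(\omega)=\alpha\,\mathbb I\{S^*\cap A_v(\omega)\ne\emptyset\}-g\big(\min\{1,x(A_v(\omega))\}\big).$$
Then $|\Gamma_v|\le1$, and Lemma 1 gives
$$\alpha r_P(S^*)-\mathbb E[r_P(S)\mid x]\le\sum_v\mathbb E_P\Gamma_v.\tag{5}$$

**Step 2: Exploration from $S^*$.** Fix $v$, and mark the nodes of $S^*$. Repeatedly reveal the first unrevealed edge of $E_v$ with a marked tail, in a fixed order. If it is open, mark its head. Stop at the first shortcut, or when no such edge remains. Let $\mathcal H$ be the transcript.

The transcript determines the indicator in $\Gamma_v$: it equals one exactly when a shortcut was found or $v$ was marked. Given $\mathcal H$, the unrevealed edges keep their product law, and the other term of $\Gamma_v$ is nonincreasing in their states. Hence
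$$\mathbb E_P[\Gamma_v\mid\mathcal H]\le\mathbb E_Q[\Gamma_v\mid\mathcal H].$$

For a narrow edge, write $q=\underline\mu_e$. Then
$$q(1-q)\ge\sigma_e-\theta_e\ge\sigma_e/2>0,\tag{6}$$
and similarly $\bar\mu_e(1-\bar\mu_e)\ge\sigma_e-\theta_e>0$. Thus $P$ and $Q$ have the same support. With $\Lambda_v=P(\mathcal H)/Q(\mathcal H)$, we obtain
$$\mathbb E_P\Gamma_v\le\mathbb E_Q[\Lambda_v\Gamma_v].\tag{7}$$

**Step 3: Moments of the likelihood ratio.** We claim that
$$\mathbb E_Q\Lambda_v^{\,j}\le2\qquad\text{for }j\in\{-k,k\}.\tag{8}$$

The ratio $\Lambda_v$ has one factor per revealed edge. The factor is $1$ for a wide edge or a shortcut. For any other edge it is $1+\xi$, where
$$\xi=\frac{\mu_e-q}{q}\ \text{ if }e\text{ is open},\qquad\xi=-\frac{\mu_e-q}{1-q}\ \text{ if }e\text{ is closed}.$$
Under $Q$, conditional on the narrow edge $e$ not being a shortcut, (6) gives
$$\mathbb E\xi=0,\qquad|\xi|\le2\epsilon=\frac1{4k},\qquad\mathbb E\xi^2\le2d_e=2\epsilon^2b_e.$$

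Since $k\ge2$, Bernoulli's inequality gives $(1-\frac1{4k})^{k+2}\ge\frac12$. The second derivative of $(1+\xi)^j$ is therefore at most $2k(k+1)\le4k^2$ on $|\xi|\le\frac1{4k}$. By Taylor's theorem,
$$\mathbb E(1+\xi)^j\le1+2k^2\,\mathbb E\xi^2\le1+b_e/2.$$

We now use backward induction on the finite exploration tree. At each node, let $F$ be the conditional $Q$-expectation of the $j$th power of the product of all later factors. We show that $F\le2$.

At a leaf, $F=1$. At a wide edge, $F$ is an average of the children's values. At a narrow edge, a shortcut ends the exploration, so
$$F\le b_e+2(1-b_e)(1+b_e/2)\le2.$$
The bound at the root is (8).

**Step 4: Absorbing the likelihood ratio.** Let $\tilde\Lambda_v$ be $\Lambda_v$ clipped to $[7/8,\,8/7]$. Pointwise,
$$|\Lambda_v-\tilde\Lambda_v|\le(7/8)^{k-1}\big(\Lambda_v^k+\Lambda_v^{-k}\big).$$
By (8) and the choice of $k$, we get $\mathbb E_Q|\Lambda_v-\tilde\Lambda_v|\le\delta/3$.

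The multipliers $\lambda_{(v,\omega)}=\frac87\tilde\Lambda_v(\omega)$ lie in $[1,64/49]\subseteq[1,1/\alpha]$, since $\alpha\le3/4$. Lemma 2 with $\gamma=\alpha$ and $h=\delta/3$ yields
$$\sum_v\mathbb E_Q[\tilde\Lambda_v\Gamma_v]\le\frac{3\eta(x)}\delta+\frac{\delta|V|}3.$$
Combining this with (5) and (7), and averaging over $x$, gives
$$\alpha r_P(S^*)-\mathbb Er_P(S)\le\delta|V|.\tag{9}$$

**Step 5: Return to the true network.** Fix $v$. By Assumption 1, we can couple $\boldsymbol X$ and $\omega\sim P$ independently across the edges of $E_v$ so that $\omega\ge\boldsymbol X$.

- On a narrow edge, keep $X_e$ unless an independent coin of bias $b_e$ makes it a shortcut.
- On a wide edge, use the monotone coupling of Bernoulli$(\mu_e)$ and Bernoulli$(\bar\mu_e)$.

A wide edge has $\theta_e\le d_e/\epsilon$. In both cases, therefore, $\Pr[\omega_e\ne X_e]\le d_e/\epsilon^2$. Monotonicity also gives $r(S^*;\boldsymbol\mu)\le r_P(S^*)$.

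Fix an action $S$, and suppose that it covers $v$ in $\omega$ but not in $\boldsymbol X$. Take a witnessing path, including its final shortcut if it has one. Let $e\in E_v$ be its first edge with $\omega_e\ne X_e$.

In $\boldsymbol X$ with $e$ closed, $S$ reaches the tail of $e$ but not $v$. This event depends only on the other edges, so it is independent of $\{\omega_e\ne X_e\}$. A union bound over $e$, summed over $v$, gives
$$r_P(S)-r(S;\boldsymbol\mu)\le\epsilon^{-2}\sum_v\sum_{e\in E_v}d_e\,\pi_{e,v}(S).$$
Together with (9), this proves (3). ∎

### F. Proof of Theorem 3

By Assumption 2, the successive observations of edge $e$ are independent Bernoulli$(\mu_e)$ variables. Apply Fact 1 with a union bound over edges and sample counts. All intervals are valid except with probability $3mTe^{-\ell}=1/T$. Rounds with an invalid interval thus contribute at most $|V|$ to the expected regret.

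Suppose that $N_e\ge1$. The interval contains $\hat\mu_e$, so $\hat\mu_e(1-\hat\mu_e)\le\sigma_e$ and
$$\theta_e\le2\sqrt{2\sigma_e\ell/N_e}+6\ell/N_e.$$
If the first term is the larger, then $d_e\le32\ell/N_e$. Otherwise $d_e\le\theta_e\le12\ell/N_e$. Writing $d_{t,e}$ for the value in round $t$, we obtain on every sample path
$$\sum_{t=1}^Td_{t,e}\,\mathbb I\{e\in\tau_t\}\le1+32\ell(1+\ln T).$$

Validity of the current intervals is determined by the history. In each round with valid intervals, apply Theorem 2 conditionally on the history, with $\delta=1/T$. Assumption 2 bounds $\pi_{e,v}(S_t)$ by the conditional probability of observing $e$. Summing over rounds gives
$$Reg(T)\le2|V|+\epsilon^{-2}M\big(1+32\ell(1+\ln T)\big).$$
Finally, $\epsilon^{-2}=O(\log^2T)$. The running time follows from Theorem 2. ∎

### G. Proof of Theorem 4

In each part we bound the regret on a random instance. Averaging then gives a fixed instance.

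**Part (a).** Connect each of the $n$ sources to a hub, and connect the hub to every target by an edge of mean $1$. Each source is independently *good* with probability $p_0=2K/n$. Its edge has mean $1/K$ if it is good, and $0$ otherwise. All sources are available in the first $\lfloor n/40\rfloor$ rounds, and none is available afterwards.

By Chebyshev's inequality, fewer than $K$ sources are good with probability at most $2K/(K+1)^2\le1/2$. The expected benchmark in each initial round is therefore at least $\frac12(1-1/e)^2|V|>0.19|V|$.

A source with no observed success is good with posterior probability at most $p_0$. So the expected number of sources with an observed success grows by at most $p_0$ per round. By a union bound, the expected reward in round $t\le n/40$ is at most
$$|V|(p_0+p_0t/K)\le0.1|V|.$$
The regret is at least $0.09|V|\lfloor n/40\rfloor=\Omega(M)$.

**Part (b).** Connect $n$ sources to one target. The hypotheses imply $K\ge c^{-1/2}$, so choosing $c$ small makes $K$ large. Set
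$$\zeta=\frac1{52}\sqrt{n/T},\qquad N_0=\lceil12KT/n\rceil\le13KT/n.$$
A source leaves after $N_0$ selections.

Each source is independently *weak* or *strong*, with equal probability. Each strong source independently receives at most one of $K$ colors, each color having probability $2K/n$. Outcomes are generated as follows.

- Weak sources succeed independently with probability $(1-\zeta)/K$.
- Uncolored strong sources succeed independently with probability $1/K$.
- In each round one color is drawn uniformly. Among the colored sources, exactly those of that color succeed.

An action containing every color has reward $1$.

*Reduction to independent outcomes.* Consider a reference process in which all strong sources succeed independently. It can be coupled with the real process until two colored sources are selected together.

In the reference process, given the weak and strong labels, the colors are independent of the history. The coupling therefore fails with probability at most
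$$T\binom K2\Big(\frac{2K^2}n\Big)^2\le\frac{2cK^8}n\le\frac1K.$$

At most $KT/N_0\le n/12$ sources leave. Except with probability $e^{-n/18}$, at least $n/3$ sources are strong, so at least $n/4$ strong sources never leave. These include every color, except with probability $Ke^{-K/2}$.

Thus, with probability at least $1-2/K$, the two processes agree and the optimum is $1$ in every round.

Let $y_t=\sum_{u\in S_t}\mu_u$. Since $\ln(1-a)\ge-a-a^2$ for $0\le a\le1/2$,
$$\prod_{u\in S_t}(1-\mu_u)-e^{-1}\ge e^{-y_t-1/K}-e^{-1}\ge e^{-1}(1-y_t-1/K).$$
The exceptional event changes each round's contribution by at most $2$. Consequently,
$$Reg(T)\ge e^{-1}\sum_t\mathbb E_{\rm ref}(1-y_t)-5T/K.\tag{10}$$

*The reference process.* Draw $N_0$ outcomes for each source in advance. The posterior probability that a source is weak depends only on its own observed outcomes. It is a martingale in their number, starting at $1/2$.

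The mutual information between a source's label and its $N_0$ outcomes satisfies
$$I\le\frac{N_0}2\,\mathrm{kl}\Big(\frac{1-\zeta}K,\frac1K\Big)\le\frac{N_0\zeta^2}K\le\frac1{208},$$
where we used $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

By Pinsker's inequality, the final posterior has variance at most $I/2$. By Doob's maximal inequality, the posterior ever falls below $1/4$ with probability at most $8I\le1/26$. The expected number of selections made at such a posterior is at most $nN_0/26\le KT/2$.

There are $KT$ selection slots. A slot contributes $1/K-\mu_u\ge0$ to $\sum_t(1-y_t)$ if it holds source $u$, and $1/K$ if it is unused. Every slot not counted in the previous paragraph contributes at least $\zeta/(4K)$ in conditional expectation. Therefore
$$\sum_t\mathbb E_{\rm ref}(1-y_t)\ge\zeta T/8.$$

Finally, $\zeta\ge1/(52\sqrt c\,K)$. For small enough $c$, (10) gives
$$Reg(T)\ge\frac{\zeta T}{16e}=\Omega(\sqrt{nT}).\qquad∎$$
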